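# When Weak Signatures Hide a Cascade: SIR Epidemics, High Noise and Network Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each node of a network raises flags as a Poisson process, and an epidemic adds one flag at each node it infects. Meirom et al. showed that these flags reveal an SI epidemic on several families of networks. We show that when nodes recover, an epidemic can spread forever and remain undetectable. On any bounded-degree graph where the matrix of infection probabilities is bounded on $\ell^2$, a large constant noise rate makes every test nearly useless, even one that knows the source and observes all nodes forever. For transitive graphs and a constant infectious period we prove, using recent percolation theorems, that such hidden supercritical epidemics exist if and only if the graph is nonamenable. On random $d$-regular graphs with $n$ nodes, the transmission probability has a second threshold at $1/\sqrt{d-1}$. Above it, polylogarithmically many infections suffice for detection at any constant noise rate. Between it and the epidemic threshold, at high constant noise, detection requires order $\sqrt n$ infections, and a counter that ignores the network is optimal up to a logarithmic factor.

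**Index Terms**—Epidemic detection, hypothesis testing, percolation, expanders

## 1 Introduction

Unfamiliar malware may betray itself only by a momentary anomaly, of a kind that healthy machines also produce. Meirom, Caramanis, Mannor, Orda and Shakkottai [1] model this by placing one infection flag in each node's Poisson stream of harmless flags. They show that the network can assemble these flags into strong evidence. Their results suggest two general principles: a spreading epidemic always leaves a detectable trace, and expansion makes the trace easier to find.

In their model an infected node remains infectious forever. Real machines are rebooted or patched, and malware goes dormant. If an epidemic with recovery keeps growing, must its flags eventually give it away?

We show that the answer is no, and that on transitive networks expansion is exactly what allows it to hide. There are three main results.

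- **A general impossibility theorem.** Let $\tau(u,v)$ be the probability that an epidemic started at $u$ reaches $v$. If the degrees are bounded and $\tau$ is a bounded operator on $\ell^2$, then a large constant noise rate defeats every test (Theorem 5).
- **A characterization.** On an infinite transitive graph with a constant infectious period, some supercritical epidemic is hidden at high noise if and only if the graph is nonamenable (Theorem 7).
- **A sharp transition in early detection.** On locally tree-like, nearly Ramanujan graphs, including random regular graphs, the number of infections needed at high noise jumps from polylogarithmic to $n^{1/2+o(1)}$ at an explicit transmission probability (Theorem 9).

The characterization uses two 2026 preprints on percolation [10], [19]. The first and third results are independent of them.

## 2 Prior and Related Work

The work [1] gives detection guarantees for SI epidemics on grids, Erdős–Rényi graphs and networks with hubs. It proves no impossibility result for tests that use the whole network. Detection from a single noisy snapshot is studied in [2], [3]. Sequential inference when infection changes a node's signals persistently is studied in [4], [5].

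The closest lower bounds concern a hidden path. Arias-Castro, Candès, Helgason and Zeitouni [6] bound the likelihood ratio through an exponential moment of the overlap of two independent paths. We start from the same idea, but our hidden object branches, grows without bound, and lives on an arbitrary graph. A finite expected overlap does not suffice for such an argument: Berger and Peres [7] show that a simple random walk trail is detectable in every dimension. On trees our threshold has the Kesten–Stigum form, which Janson and Mossel [8] showed to govern reconstruction under strong noise.

Hutchcroft [9] introduced the $\ell^2$ condition for percolation. He proved that it extends into the supercritical phase on nonamenable hyperbolic transitive graphs, and [10] proves this for all nonamenable transitive graphs. We give this condition a statistical meaning.

Our proofs borrow a martingale inequality from [12] and Gaussian mixing from [13]. The counting of merging edges in Section 7.2 is in the spirit of [14], and the passage from finite-cluster tails to growth is in the spirit of [15].

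## 3 The Basic Model and Problem

Let $G$ be a finite or countable simple graph with node set $V$, adjacency matrix $A$, and degrees at most $d$. The ball of radius $r$ about $v$ is $B_r(v)$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1.** *Under* normal behavior, *the nodes raise flags as independent Poisson processes of rate $\mu$.*

**Definition 2.** *In an* epidemic, *each node $u$ has an infectious period $D_u\in(0,\infty]$ and, for each neighbor $v$, an exponential clock $E_{uv}$ of rate $\lambda$. These variables are independent, and the periods have a common law. The delay from $u$ to $v$ is $E_{uv}$ if $E_{uv}<D_u$, and is infinite otherwise. The infection time $t_v$ is the least total delay of a path from the source $o$ to $v$. Each $v\ne o$ with $t_v<\infty$ raises one flag at time $t_v$, in addition to independent normal flags. The epidemic* survives *if it infects infinitely many nodes.*

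Infinite periods give the SI model of [1], and exponential periods give the Markov SIR model. The *transmission probability* is $p=\mathbb P(E_{uv}<D_u)$. Let $\tau_t(u,v)$ be the probability that an epidemic started at $u$ infects $v$ by time $t$. The matrix $\tau=\tau_\infty$ records the probability that it ever does so.

*The Testing Problem.* As in [1], a flag at $o$ at time zero triggers the test, so that flag is not itself evidence. Let $P_0$ and $P_1$ be the laws of all flags on $V\times(0,\infty)$ under the two hypotheses. The tester knows the graph, the source and all parameters. We write $\chi^2(P\|P_0)=\mathbb E_0(dP/dP_0)^2-1$.

**Definition 3.** *The epidemic is* hidden *if the total variation distance between $P_1$ and $P_0$ tends to zero as $\mu\to\infty$. It is* exposed *if, for every $\mu$, there is a sequence of tests for which the false positive probability and the probability of survival without an alarm both tend to zero.*

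An exposed epidemic with positive survival probability is not hidden.

## 4 Algorithm and Meta-Theorem

*Intuition.* A count with node weights $f$ has mean signal at most $\|\tau\|\|f\|$. Over a window of unit length its noise is already $\sqrt\mu\|f\|$. So boundedness of $\tau$ should defeat counting. However, an infinite epidemic has infinitely many chances to produce an unusually dense patch, and a nonlinear test could search for one. The meta-theorem rules out all such tests.

*Algorithm.* Our positive results use a weighted form of the FlagCounter of [1].

> **Algorithm 1. WeightedCounter**
>
> **Input:** Finitely supported weights $f(v)\ge0$, window lengths $\Delta_v$, threshold $\gamma$.
>
> Let $F_v$ be the number of flags at $v$ during $(0,\Delta_v]$.
>
> **Return** EPIDEMIC if $\sum_v f(v)(F_v-\mu\Delta_v)\ge\gamma$, and NORMAL otherwise.

The *signal* is $\sum_{v\ne o}f(v)\mathbf 1\{t_v\le\Delta_v\}$, and the noise variance is $\sigma^2=\mu\sum_v f(v)^2\Delta_v$. By Chebyshev's inequality, the epidemic is exposed if weights and windows can be chosen so that

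$$\text{signal}/\sigma\to\infty\quad\text{in probability on survival.}\tag{1}$$

*Truncation.* Let $G$ be finite. Fix a horizon $t\le\infty$ and a *schedule* $0=s_0\le s_1\le\cdots$. List the infected nodes in time order as $v_0=o,v_1,\ldots$. Accept them as long as $s_j\le t_{v_j}\le t$, and stop at the first failure. Let $P_*$ be the law of the normal flags together with the infection flags of the accepted nodes. The epidemic is *ahead of schedule* if $t_{v_j}<s_j$ for some $j$.

*Key Conditions.* There are real matrices $U_k,Z_j$ and numbers $c_{jk}\in[0,1]$ such that, whenever $s_j\le t$,

$$\tau_{t-s_j}\le\sum_k c_{jk}U_k+Z_j\quad\text{entrywise},\tag{2}$$

and the following hold.

**(A)** $\sum_k\|U_k\|\le\Lambda$.

**(B)** Every row of $Z_j$ has norm at most $z_j$, where $\sum_j z_j^2\le\Lambda^2$.

**Theorem 4.** *Under (A) and (B), there is $C=C(d,\Lambda)$ such that $\chi^2(P_*\|P_0)\le C\lambda/\mu$ whenever $\mu\ge C\lambda$. Consequently, the total variation distance between the two hypotheses, observed up to time $t$, is at most*

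$$\mathbb P(\text{ahead of schedule})+\sqrt{C\lambda/\mu}.$$

The constant depends on neither the number of nodes nor the horizon. This yields the general impossibility result.

**Theorem 5.** *Let $G$ be finite or infinite, with degrees at most $d$, and let the infectious period have any law. If $\|\tau\|\le\Lambda$, then there is $C=C(d,\Lambda)$ such that*

$$\chi^2(P_1\|P_0)\le C\lambda/\mu\qquad\text{for all }\mu\ge C\lambda.$$

*In particular, the epidemic is hidden. For such $\mu$, a test with false positive probability $\delta$ detects it with probability at most $\delta+\sqrt{C\lambda\delta/\mu}$.*

Some lower bound on $\mu$ is necessary. With a constant period $D$, survival produces self-avoiding chains of flags from $o$, of every length $k$, with gaps at most $D$. Under normal behavior the expected number of such chains is at most $(d\mu D)^k$. Thus survival is detectable when $\mu<1/(dD)$.

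## 5 Transitive Networks

In this section $G$ is infinite, connected and transitive, and the infectious period is a finite constant $D$. Directed edges then transmit independently, with probability $p=1-e^{-\lambda D}$.

Breadth-first search examines each edge in at most one direction. Hence the sets reachable from $o$ in at most $k$ transmissions, for $k\ge0$, have the joint law of the intrinsic balls in bond percolation with parameter $p$. The $k$th set is infected by time $Dk$, and $\tau$ is the percolation two-point function.

Let $p_c$ and $p_u$ be the thresholds for existence and uniqueness of an infinite cluster. Put $p_{2\to2}=\sup\{p:\|\tau\|<\infty\}$. With $\partial F$ denoting the edge boundary, define

$$\phi(n)=\min\{|\partial F|/|F|:1\le|F|\le n\}.$$

The graph is *amenable* if $\phi(n)\to0$. It is *unimodular* if it satisfies the mass transport principle: $\sum_y g(o,y)=\sum_x g(x,o)$ for every automorphism-invariant $g\ge0$.

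Cayley graphs and amenable transitive graphs are unimodular. The infinite cluster is unique for all $p>p_u$, and amenable transitive graphs have $p_u=p_c$. See [16] for these facts.

**Theorem 6.** *If $G$ is unimodular and $p>p_u$, the epidemic is exposed.*

**Theorem 7.** *Let $G$ be infinite, connected and transitive, and let the infectious period be constant. There is a $p\in(p_c,1)$ at which the epidemic is hidden if and only if $G$ is nonamenable.*

*Proof.* If $G$ is nonamenable, then $p_c<p_{2\to2}$ by [10], and Theorem 5 applies throughout this interval. If $G$ is amenable, Theorem 6 applies to every $p>p_c$. □

On unimodular graphs, Theorems 5 and 6 locate the threshold exactly whenever $p_{2\to2}=p_u$. By [11, Theorem 1.2], this includes the product of a regular tree of degree at least three with $\mathbb Z^k$.

## 6 Trees and Expanders

We again allow any law for the infectious period. Fix $d\ge3$ and put $b=d-1$. On the $d$-regular tree, the survival probability $\zeta$ is positive exactly when $pb>1$.

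**Theorem 8.** *On the $d$-regular tree, the epidemic is hidden if $p^2b<1$ and exposed if $p^2b\ge1$.*

Now let $G_n$ be $d$-regular with $n$ nodes. Call the sequence *locally tree-like* if, for some $g_n$ with $g_n/\log\log n\to\infty$, the ball of radius $g_n$ is a tree for all but a fraction $o(1/\log n)$ of the nodes. Nodes with this property are *clean*.

Fix $y>0$. The source is uniformly random, and the epidemic starts at an unknown time in $[0,n^y]$. A monitor is *quiet* if, under normal behavior, its probability of raising an alarm in $[0,n^y]$ tends to zero. Let $N$ be the number of nodes infected before the alarm, or the final epidemic size if there is no alarm.

**Theorem 9.** *Let $G_n$ be locally tree-like, and suppose $pb>1$.*

*(i) If $p^2b>1$, then for every $\mu$ some quiet monitor has $N\le(\log n)^C$ with probability tending to one, for a constant $C$.*

*(ii) Suppose $p\theta<1$ for a fixed $\theta\ge\sqrt b$, and all adjacency eigenvalues except the largest have absolute value at most $\theta+b/\theta$. For every $\epsilon>0$ there are $c,\mu_0>0$ such that, for $\mu\ge\mu_0$, every quiet monitor satisfies*

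$$\liminf_{n\to\infty}\mathbb P(N\ge c\sqrt n)\ge\zeta-\epsilon$$

*for an epidemic starting at time zero. This holds even if the monitor is told the source and the starting time.*

*(iii) Under the spectral assumptions of (ii), for every $\mu$, some quiet monitor using only the total flag count has $N\le\sqrt n\log n$ with probability tending to one.*

With high probability, random regular graphs are locally tree-like and satisfy the eigenvalue bound for every fixed $\theta>\sqrt b$ [20]. For them, (ii) and (iii) cover the entire interval $1/b<p<1/\sqrt b$.

## 7 Proof Details

Positive constants $C,c$ may change from line to line.

### 7.1 Meta-Theorem

In this subsection constants depend only on $d$ and $\Lambda$, and we assume $\mu\ge\lambda$.

*Histories.* Write $\omega_u=(D_u,(E_{uv})_{v\sim u})$. We generate the truncated epidemic by Dijkstra's algorithm, breaking ties by a fixed rule. Step $j$ reveals $\omega_{v_j}$. The earlier steps determine $v_j$, its parent, its infection time, and whether it is accepted.

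Let $K$ be the accepted set and $X$ its indicator vector. A *history* $H$ records the accepted nodes in order, their parents, their periods, and the ring times $r_{uv}=t_u+E_{uv}$ for $u\in K$. Its density is

$$F(H)=\mathbf 1\{H\text{ is consistent}\}\prod_{u\in K}\prod_{v\sim u}\lambda e^{-\lambda(r_{uv}-t_u)}\mathbf 1\{r_{uv}>t_u\}.$$

The reference measure is counting measure on nodes and parents, the given law on periods, and Lebesgue measure on ring times. Consistency means that the exploration produces exactly the recorded nodes and parents and then stops.

For $v\in K\setminus\{o\}$, the time $t_v$ is one of the ring times. We call it the *infecting coordinate* of $v$. Primes refer to a second history.

**Lemma 10.** *There is a finite symmetric measure $\mathbb M$ on pairs of histories, of total mass $1+\chi^2(P_*\|P_0)$, such that*

$$\mathbb M(dH,dH')\le\mathbb P(dH')\,\mathbb D_{H'}(dH).$$

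*Here $\mathbb D_{H'}$ is obtained by running the exploration with the law of each $\omega_{v_j}$ increased by a nonnegative measure. The added measure may depend on $H'$ and on the earlier steps. Its mass is at most $2^d a_j\lambda/\mu$, where $a_j$ is the number of neighbors of $v_j$ in $K'$.*

*Proof.* Given a flag configuration $\Pi$, replace Lebesgue measure on the infecting coordinate of each $v$ by $\mu^{-1}\sum_{s\in\Pi_v}\delta_s$. Let $\ell_\Pi$ have density $F$ with respect to the resulting measure. Write $\Pi_H$ for the infection flags of $H$. The Mecke formula for Poisson processes gives, for $g\ge0$,

$$\mathbb E_0\int g(\Pi,H)\,\ell_\Pi(dH)=\mathbb E\,g(\Pi\cup\Pi_H,H).\tag{3}$$

On the right, $H$ has its true law and is independent of the noise $\Pi$. Thus the total mass of $\ell_\Pi$ is $dP_*/dP_0$.

Define $\mathbb M=\mathbb E_0[\ell_\Pi\otimes\ell_\Pi]$. It is symmetric and has the stated mass. By (3),

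$$\mathbb M(dH,dH')=\mathbb P(dH')\,\mathbb E_0\ell_{\Pi\cup\Pi_{H'}}(dH).$$

Different infecting coordinates use different nodes' flags, so the expectation factorizes. It gives the infecting coordinate of $v$ the reference measure $ds+\mu^{-1}\delta_{t'_v}$, with the atom present only if $v\in K'\setminus\{o\}$.

Using this measure on *every* coordinate $r_{uv}$ gives a larger measure, which we call $\mathbb D_{H'}$. In the sequential exploration, each clock pointing into $K'$ gains an atom of mass at most $\lambda/\mu$. The added mass at step $j$ is therefore at most $(1+\lambda/\mu)^{a_j}-1\le2^d a_j\lambda/\mu$. Since $G$ is finite, $\mathbb M$ is finite. □

*The exploration martingale.* Let $Y_j(y)$ be the probability that $y$ is infected by time $t$ in the untruncated epidemic, when the first $j$ revealed variables are fixed and all others are drawn afresh. This is defined for every history, including those of probability zero. Put

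$$m=Y_0=\tau_t(o,\cdot),\qquad \xi_j=Y_{j+1}-Y_j,\qquad Y=Y_{|K|}.$$

Then $Y\ge X$ and $\|m\|\le2\Lambda$. Also $\mathbb E_j\xi_j=0$, where $\mathbb E_j$ integrates $\omega_{v_j}$ against its true law.

Let $w_j$ be the sum, over $u\sim v_j$, of row $u$ of the right side of (2). We claim that

$$|\xi_j|\le w_j\quad\text{coordinatewise.}\tag{4}$$

Changing $\omega_{v_j}$ does not change the infection times of $v_0,\ldots,v_j$. Suppose it changes whether $y$ is infected by time $t$. In the configuration where $y$ is infected, take a fastest path to $y$. Its last node among $v_0,\ldots,v_j$ must be $v_j$, and $v_j\neq y$. So some neighbor of $v_j$ reaches $y$ through unrevealed nodes within time $t-s_j$. This has probability at most $\sum_{u\sim v_j}\tau_{t-s_j}(u,y)$, which proves (4).

Let $W$ be the nonnegative matrix with columns $w_j$, and put $\widetilde U_k=U_k^\top A$. Write $W=W_0+W_1$, where column $j$ of $W_0$ is $\sum_k c_{jk}\widetilde U_ke_{v_j}$ and $e_v$ is a coordinate vector. Since the nodes $v_j$ are distinct, (A) and (B) give

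$$\|W_0\|\le d\Lambda,\qquad\|W_1\|_F\le d\Lambda.\tag{5}$$

Define $\Gamma=\sum_j(\xi_j\xi_j^\top+\mathbb E_j\xi_j\xi_j^\top)$. By (4), for every vector $h$ and every entrywise nonnegative matrix $B$,

$$h^\top\Gamma h\le2\big\|W^\top|h|\big\|^2,\qquad\operatorname{tr}(B\Gamma B^\top)\le2\|BW\|_F^2.\tag{6}$$

In particular, $\|\Gamma\|\le C$. Finally, set $O=\langle X,AX'\rangle=\sum_j a_j$ and $\kappa=2^{d+1}\lambda/\mu$. We write $\mathbb Mg$ for $\int g\,d\mathbb M$.

**Lemma 11.** *If the vector $h$ is a function of $H'$, then*

$$\mathbb M\exp\Big(\langle h,Y-m\rangle-\tfrac12h^\top\Gamma h-\kappa O\Big)\le1.$$

*The same holds with the histories exchanged.*

*Proof.* Fix $H'$ and the steps before step $j$, and put $x=\langle h,\xi_j\rangle$. For all real $x$, the quantity $e^{x-x^2/2}$ is at most $1+x+x^2/2$ and at most $2$.

Use the first bound for the true law of $\omega_{v_j}$ and the second for the added measure. The integral of $\exp(x-x^2/2-\mathbb E_jx^2/2)$ is then at most $1+\kappa a_j\le e^{\kappa a_j}$. Iterating over the steps proves the inequality under $\mathbb D_{H'}$. Lemma 10 and symmetry complete the proof. □

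*Proof of Theorem 4.* For a small constant $\varepsilon>0$, define

$$\Psi=\sup\big\{\mathbb M e^{\langle X,QX'\rangle}:Q\ge0\text{ entrywise},\ \|Q\|\le\varepsilon\big\}.$$

This is finite because $G$ is finite. We apply Lemma 11 once to each history, and obtain a bound on $\Psi$ in terms of itself.

*Step 1: the first history.* Fix an admissible $Q$ and let $h=QX'\ge0$. Then $\langle X,h\rangle\le\langle Y,h\rangle$. Cauchy–Schwarz and Lemma 11, applied to $2h$, give

$$\big(\mathbb M e^{\langle X,QX'\rangle}\big)^2\le\mathbb M\exp\big(2\langle h,m\rangle+2h^\top\Gamma h+\kappa O\big).$$

Let $B=[m,\,2W]^\top Q$, padded with zero rows to a fixed size. This matrix is nonnegative, depends only on $H$, and has $\|B\|\le C\varepsilon$. By (6) and $2x\le1+x^2$,

$$2\langle h,m\rangle+2h^\top\Gamma h\le1+\|BX'\|^2.$$

Put $a=B(Y'-m)$. For small $\varepsilon$ we have $\|BX'\|^2\le\|BY'\|^2\le1+2\|a\|^2$. Hence

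$$\big(\mathbb M e^{\langle X,QX'\rangle}\big)^2\le e^2\,\mathbb M e^{2\|a\|^2+\kappa O}.\tag{7}$$

*Step 2: the second history.* Apply the exchanged form of Lemma 11 to $4B^\top g$, and average over a standard Gaussian vector $g$. Put $\Sigma=16B\Gamma'B^\top$. For small $\varepsilon$ we have $\|\Sigma\|\le1$, so

$$\mathbb E_g e^{4\langle g,a\rangle-g^\top\Sigma g/2}=\frac{\exp\big(8a^\top(I+\Sigma)^{-1}a\big)}{\sqrt{\det(I+\Sigma)}}\ge e^{4\|a\|^2-\operatorname{tr}\Sigma/2}.$$

Together with (6), this yields

$$\mathbb M\exp\big(4\|a\|^2-16\|BW'\|_F^2-\kappa O\big)\le1.$$

A second use of Cauchy–Schwarz turns (7) into

$$\big(\mathbb M e^{\langle X,QX'\rangle}\big)^4\le e^4\,\mathbb M\exp\big(16\|BW'\|_F^2+3\kappa O\big).\tag{8}$$

*Step 3: closing the inequality.* By (5), the parts of $BW'$ involving $m$, $W_1$ or $W_1'$ have total Frobenius norm at most $C\varepsilon$. Thus

$$\|BW'\|_F\le2\|W_0^\top QW_0'\|_F+C\varepsilon.$$

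Define the deterministic matrix

$$\widehat Q(u,v)=\Big(\sum_{k,l}\big|(\widetilde U_k^\top Q\widetilde U_l)(u,v)\big|\Big)^2.$$

Then $\|W_0^\top QW_0'\|_F^2\le\langle X,\widehat QX'\rangle$.

Every row and column of a matrix has norm at most its operator norm. Minkowski's inequality therefore bounds all row and column sums of $\widehat Q$ by $d^4\Lambda^4\varepsilon^2$. Schur's test gives the same bound on $\|\widehat Q\|$.

For small $\varepsilon$, the exponent in (8) is consequently at most

$$1+\big\langle X,(128\widehat Q+3\kappa A)X'\big\rangle.$$

Fix $\varepsilon$ small enough that also $128d^4\Lambda^4\varepsilon\le1/2$. Then take $\mu/\lambda$ large enough that $3\kappa d\le\varepsilon/2$. The matrix $128\widehat Q+3\kappa A$ is now admissible. Hence $\Psi^4\le e^5\Psi$, and $\Psi\le e^2$.

*Step 4: the total mass.* We have $\mathbb M e^{\varepsilon O/d}\le e^2$. Lemma 11 with $h=0$ gives $\mathbb M e^{-\kappa O}\le1$. Hölder's inequality between these two bounds gives

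$$1+\chi^2(P_*\|P_0)=\mathbb M1\le\exp\Big(\frac{2\kappa}{\kappa+\varepsilon/d}\Big)\le1+C\lambda/\mu.$$

Unless the epidemic is ahead of schedule, truncation changes no flag up to time $t$. This proves the total variation bound. □

*Proof of Theorem 5.* For finite $G$, take $t=\infty$, $s_j=0$, $Z_j=0$ and the single matrix $U_1=\tau$.

For infinite $G$, restrict the epidemic to $B_k(o)$. This only decreases $\tau$, so the same bound holds for each restricted law $P_{1,k}$. Thus every bounded function $g$ of the flags satisfies

$$|\mathbb E_{1,k}g-\mathbb E_0g|^2\le(C\lambda/\mu)\,\mathbb E_0g^2.$$

The expected number of self-avoiding paths from $o$ with $j$ edges and delay at most $s$ is at most $(d\lambda s)^j/j!$, which is summable. So every finite infection time is attained by a path, and each node's infection time agrees with its restricted value for all large $k$.

The inequality therefore passes to $P_1$ for functions of finitely many nodes. By approximation in $L^2(P_0+P_1)$, it holds for all bounded $g$. This gives absolute continuity and the bound on $\chi^2$. Taking $g$ to be the indicator of an alarm gives the last claim. □

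### 7.2 Transitive Networks

We work with bond percolation, as explained in Section 5. Constants may depend on the graph and the parameters. We use three known results.

**(P1)** Either $|B_r|$ is comparable to $r^a$ for an integer $a$, or it grows faster than every power of $r$ [17, Theorem 5.11]. In the second case, the Coulhon–Saloff-Coste inequality gives $|\partial F|\ge c_a|F|^{1-1/a}$ for every $a\ge2$ and all finite $F$ [16].

**(P2)** Suppose growth is polynomial and $p>p_c$. For large $k$, the following holds with probability at least $1-e^{-\sqrt k}$ [18, Proposition 1.3]. The ball $B_{k/10}(x)$ is connected to distance $k$ from $x$, and only one cluster within $B_{k/2}(x)$ joins $B_{k/5}(x)$ to distance $k/2$ from $x$.

**(P3)** For $q\in(p_c,1)$, the probability that the $q$-cluster of $o$ is finite and has at least $n$ nodes decays exponentially in $\min\{|\partial F|:n\le|F|<\infty\}$ [19]. Under superpolynomial growth, it is therefore at most $C_a\exp(-c_an^{1-1/a})$ for every $a\ge2$.

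*Proof of Theorem 6 for polynomial growth.* The growth degree $a$ is at least two, since linear growth forces $p_c=1$. Let $k\sim\log^3r$ be a multiple of ten. With probability tending to one, the event in (P2) holds at every $x\in B_r(o)$.

The crossing clusters of adjacent nodes then intersect, because the long path at one node crosses both annuli. On survival, $o$ belongs to its own crossing cluster. Hence every $x\in B_r(o)$ is within distance $k$ of a node infected by time $D(r+1)|B_k|$.

Use this time as the window length, with unit weights on $B_{2r}(o)$. The signal is at least $|B_r|/|B_k|-1=r^{a-o(1)}$, while $\sigma=r^{(a+1)/2+o(1)}$. This proves (1). □

Now suppose growth is superpolynomial, so that $\phi(n)\ge n^{-o(1)}$. Fix $q\in(p_u,p)$ and couple the percolation configurations monotonically. Let $\mathcal I$ be the union of the infinite $q$-clusters.

For integers $R,L$, call $x$ *good* if $B_R(x)$ meets $\mathcal I$ and any two nodes of $\mathcal I\cap B_{R+1}(x)$ are joined by a $p$-open path of at most $L$ edges. Let $\epsilon(R,L)$ be the probability that a given node is not good.

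**Lemma 12.** *There is a sequence along which $R,L\to\infty$, $|B_R|\le L$, and $\epsilon(R,L)=o(\phi(L^{10})^2)$.*

*Proof.* By uniqueness at $p$, we have $\epsilon(R,L)\to\mathbb P(B_R(o)\cap\mathcal I=\varnothing)$ as $L\to\infty$. This limit tends to zero with $R$. If $G$ is nonamenable, $\phi$ is bounded below, so a diagonal sequence suffices.

Suppose $G$ is amenable. Put

$$\ell=\lfloor1/(20\phi(L))\rfloor,\qquad R=\lceil\log\ell\rceil.$$

Then $\ell\to\infty$ and $|B_R|=L^{o(1)}$. There are infinitely many $L$ with $\phi(L^{10})\ge\phi(L)^{20}$, since otherwise iteration would contradict $\phi(n)\ge1/n$. It therefore suffices to show that $\epsilon(R,L)$ decays faster than every power of $\ell$. We bound three sources of failure.

*Holes.* Put $m=R^4$. For large $R$, we can choose $m^4$ nodes of $B_R(o)$. Let $Z$ count those whose $q$-clusters have at least $m$ nodes. Then $\mathbb EZ\ge cm^4$.

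An exploration of at most $dm^5$ edges determines $Z$, and changing one edge changes $Z$ by at most $2m$. Azuma's inequality gives $\mathbb P(Z=0)\le e^{-cm}$. By (P3),

$$\mathbb P(B_R(o)\cap\mathcal I=\varnothing)\le e^{-cm}+Cm^4e^{-c\sqrt m}\le Ce^{-cR^2}.\tag{9}$$

*Slow growth.* Fix $a\ge2$. Let $n_k$ count the nodes within intrinsic $q$-distance $k$ of a node $u$. Given the layers up to distance $k$, the next layer is empty with probability at least $(1-q)^{d(n_k-n_{k-1})}$. By (P3), for a sufficiently small $c'>0$,

$$\mathbb P\big(n_k=n,\ n_k-n_{k-1}\le c'n^{1-1/a}\big)\le Ce^{-c\sqrt n}.$$

If $u\in\mathcal I$, then $n_k\ge k$. Sum over $\ell/2<k\le\ell$ and $n\ge k$. Outside an event of probability $Ce^{-c\sqrt\ell}$, membership in $\mathcal I$ implies $n_k^{1/a}-n_{k-1}^{1/a}\ge c'/a$ for all these $k$, by concavity. It therefore implies

$$n_\ell\ge2s,\qquad s=\lfloor c_a\ell^a\rfloor.\tag{10}$$

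A union bound over $u\in B_{R+1}(o)$ costs only a power of $\ell$.

*Splitting.* Call $x$ *split* if two nodes $u_1,u_2\in B_{R+1}(x)$ satisfy (10) but are not joined by a $p$-open path of at most $L$ edges. Let $\beta$ be the probability of this event. Choose $F$ with $|F|\le L$ and $|\partial F|\le|F|/(20\ell)$.

For each split $x$, choose such $u_1,u_2$. For each $i$, choose a geodesic from $x$ to $u_i$, and $2s$ continuations along $q$-open paths of length at most $\ell$ with distinct endpoints. Make all choices uniformly at random. This gives two families of routes from $x$, each route having at most $2\ell$ nodes.

Let each route send mass $1/(2s)$ from $x$ to each of its nodes. By mass transport, every node receives expected mass at most $4\ell\beta$. The outer vertex boundary of $F$ thus receives at most $\beta|F|/5$.

If $x\in F$ and more than half of one family leaves $F$, then $x$ sends mass at least $1/2$ to that boundary. Hence, in expectation, at least $\beta|F|/2$ nodes of $F$ are split and have $s$ routes of each family inside $F$.

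Fix $p'\in[q,p]$ and consider $p'$-percolation restricted to $F$. For each such $x$, the nodes $u_1,u_2$ lie in clusters of size at least $s$. These clusters are distinct because $|F|\le L$. Also, $u_1$ and $u_2$ are joined by a walk in $F$ through $x$ of length at most $2R+2$.

Call an edge *merging* if it joins two distinct clusters in $F$ of size at least $s$. Open the edges of the walk one at a time, stopping just before $u_1$ and $u_2$ become connected. The next edge is then merging. Given that edge and the resulting configuration, there are at most $C^R$ possibilities for $x$ and the opened edges. The probability of the configuration has been multiplied by at least $q^{2R+2}$. Therefore

$$\beta|F|/2\le C_1^R\,\mathbb E_{p'}[\text{number of merging edges}],\tag{11}$$

where $C_1$ depends only on $d$ and $q$.

Let $\Theta=\sum_{\mathcal C}\min(|\mathcal C|/s,1)$, summed over the clusters in $F$. Then $0\le\Theta\le|F|/s$. Opening an edge never increases $\Theta$, and opening a merging edge decreases it by one. By Russo's formula, the expectation in (11) is at most $-\frac{d}{dp'}\mathbb E_{p'}\Theta$. Integrating over $[q,p]$ gives

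$$\beta\le\frac{2C_1^R}{(p-q)s}\le C_a\ell^{\log C_1-a}.$$

A node that is not good is in a hole, is near a node of $\mathcal I$ violating (10), or is split. Since $a$ is arbitrary, the three bounds prove the lemma. □

*Proof of Theorem 6 for superpolynomial growth.* Work along the sequence in Lemma 12. Let $\nu_r$ be the law after $r$ steps of simple random walk from $o$, made lazy with holding probability $1/2$.

We first recall the standard bound on $\|\nu_r\|$. If $\|\nu_r\|^2\ge4L^{-10}$, then $(\nu_r-\|\nu_r\|^2/4)_+$ has support of size at most $L^{10}$ and squared norm at least $\|\nu_r\|^2/2$. Its Dirichlet energy is at most that of $\nu_r$. Cheeger's inequality and laziness therefore give

$$\|\nu_{r+1}\|^2\le\big(1-c\phi(L^{10})^2\big)\|\nu_r\|^2.$$

Consequently $\|\nu_r\|\le2L^{-5}$ for

$$r=\big\lceil C\phi(L^{10})^{-2}\log L\big\rceil=L^{o(1)}.$$

Next, modify the walk by replacing each move along an edge with a non-good endpoint by a hold. The modified transition matrix is symmetric. By mass transport, at each step the walker is within distance one of a non-good node with probability at most $(d+1)\epsilon(R,L)$.

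The expected number of such visits in $r$ steps is $o(\log L)$, by Lemma 12. So, with probability tending to one over the configuration, the modified walk makes at most $\frac12\log_2L$ such visits with conditional probability at least $1/2$.

Each visit increases the probability of a trajectory, relative to the original walk, by a factor of at most two. If $o$ is good, the modified walk visits only good nodes. Let $\mathcal G$ be the set reachable from $o$ through good nodes in at most $r$ steps. We conclude that, with probability tending to one,

$$\nu_r(\mathcal G)\ge\tfrac12L^{-1/2}.$$

On survival, uniqueness implies that the cluster of $o$ contains $\mathcal I$. Thus, with probability tending to one on survival, a node of $\mathcal I\cap B_R(o)$ is within intrinsic distance $L$ of $o$. Chaining along good nodes shows that every $x\in\mathcal G$ has a node in $B_R(x)$ within intrinsic distance $(r+1)L$ of $o$.

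Use the weights $f(u)=\nu_r(B_R(u))$ and the window length $D(r+1)L$. Then $\|f\|\le|B_R|\|\nu_r\|\le2L^{-4}$. The signal is at least $\nu_r(\mathcal G)-f(o)\ge L^{-1}$, while $\sigma\le L^{-7/2+o(1)}$. This proves (1). □

### 7.3 Trees and Expanders

Let $A_k$ count nonbacktracking walks of length $k$. On a $d$-regular graph,

$$\sum_{k\ge0}A_kx^k=(1-x^2)(I-xA+bx^2I)^{-1}.$$

If $z$ is real, $\theta\ge\sqrt b$ and $|z|\le\theta+b/\theta$, both roots of $w^2-zw+b$ have modulus at most $\theta$. On the corresponding spectral subspace of $A$, it follows that

$$\|A_k\|\le2(k+1)\theta^k.\tag{12}$$

*Proof of Theorem 8.* On the tree, $\tau=\sum_kp^kA_k$ and $\|A\|=2\sqrt b$. If $p^2b<1$, then (12) shows that $\tau$ is bounded, and Theorem 5 applies.

Suppose $p^2b\ge1$. Let $Z_k$ count the infected nodes at depth $k$. By the Kesten–Stigum theorem [16], $Z_k/(pb)^k$ has a positive limit almost surely on survival. For a large constant $c_0$, a Chernoff bound shows that the expected number of these nodes infected after time $c_0k$ is at most $2^{-k}$. So almost surely only finitely many nodes are late.

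For $1\le k\le r$, give each node at depth $k$ the weight $b^{-k/2}/k$ and the window length $c_0k$. Then $\sigma^2=O(\log r)$. On survival, the signal is eventually at least a positive random multiple of $\log r$. This proves (1). □

*Comparison with the tree.* Let $S_k$ be the sum of $k$ independent edge delays. Since $pb>1$, there is $\alpha>0$ with $b\,\mathbb E e^{-\alpha S_1}=1$. The renewal measure of the probability law $be^{-\alpha s}\mathbb P(S_1\in ds)$ gives bounded mass to unit intervals. Hence

$$\sum_kb^k\,\mathbb P(S_k\le t)\le Ce^{\alpha t},\qquad\sum_kb^k\,\mathbb E[e^{-\alpha S_k};S_k\le t]\le C(1+t).\tag{13}$$

Run the epidemic on the covering tree of $G_n$, and let $\widetilde N(t)$ count its infections by time $t$. This is a nonlattice branching process with bounded offspring. Nerman's theorem [21] gives

$$e^{-\alpha t}\widetilde N(t)\to M\quad\text{almost surely},\tag{14}$$

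where $M$ is finite and is positive almost surely on survival.

Process the tree infections in time order. The root is *genuine*. Another node is genuine if its parent is genuine and no earlier genuine node has the same image in $G_n$. The genuine nodes project to an epidemic with the correct law on $G_n$. Let $N(t)\le\widetilde N(t)$ count them.

**Lemma 13.** *Under the assumptions of Theorem 9(ii), uniformly for $e^{\alpha t}\le n^{2/3}$,*

$$\mathbb E[\widetilde N(t)-N(t)]=o(e^{\alpha t}).$$

*Proof.* Every non-genuine node equals or descends from a node $x$ for which an earlier node $x'$ has the same image. Let $z$ be the last common ancestor of $x$ and $x'$. By (13), a node infected at time $s\le t$ has at most $Ce^{\alpha(t-s)}$ descendants by time $t$ in expectation, counting itself.

First consider those $z$ whose images are not clean. Since the source is uniform, they form an expected fraction $o(1/\log n)$ of each generation of the covering tree. By (13), all their descendants together contribute $e^{\alpha t}(1+t)\,o(1/\log n)=o(e^{\alpha t})$.

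Now suppose the image $v$ of $z$ is clean. Let $x,x'$ lie $k\ge1$ and $l\ge0$ generations below $z$. Then $k+l>g_n$. By (12), the number of such pairs with the same image is at most

$$(A_kA_l)(v,v)\le Cb^{k+l}/n+C(k+1)(l+1)\theta^{k+l}.$$

Let $S,S'$ be the delays along the two branches, and put $e_{kl}=\mathbb E[e^{-\alpha S};S'\le S\le t]$. Deleting the first edge of the second branch, if it has one, makes it independent of the first branch. This gives $e_{kl}\le p^{k+l-1}$. With two applications of (13), it also gives $\sum_{k,l}b^{k+l}e_{kl}\le Ce^{\alpha t}$.

Summing over $z$ using (13), the remaining contribution is at most

$$Ce^{\alpha t}(1+t)\Big(\frac{e^{\alpha t}}n+g_n^3(p\theta)^{g_n}\Big)=o(e^{\alpha t}).\qquad\square$$

*Proof of Theorem 9.*

(i) Let $k$ be the least integer with $(p^2b)^k\ge\log^3n$. Then $k=O(\log\log n)$, so $k<g_n$ for large $n$.

For each clean node and each integer starting time, count the flags on its sphere of radius $k$ over a window of length $c_0k+1$. The noise has mean $m=\Theta(kb^k)$. Raise an alarm if the count exceeds $m+C\sqrt{m\log n}$. For large $C$, Poisson tails and a union bound show that this monitor is quiet.

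With probability tending to one, the source is clean. Let $Z_k$ count the sphere nodes joined to it by direct transmitting paths. This has the same law as on the tree. If $Z_k=0$, the epidemic stays in a ball of polylogarithmic size.

Otherwise, outside an event of probability $o(1)$, we have $Z_k\ge(pb)^k/k$ and all these nodes are infected within time $c_0k$. Since $(pb)^k/k\gg\sqrt{m\log n}$, with high probability the alarm sounds within time $c_0k+1$ of the start. By (13) and Markov's inequality, only polylogarithmically many nodes are infected by then.

(ii) By (14), choose $J\ge1$ such that $\sup_s e^{-\alpha s}\widetilde N(s)\le J$ with probability at least $1-\epsilon/3$. Set

$$t=\frac{\log n}{2\alpha},\qquad s_j=\max\Big\{0,\frac1\alpha\log\frac{j+1}J\Big\}.$$

For every source, the epidemic is ahead of schedule with probability at most $\epsilon/3$.

A union bound over self-avoiding paths gives $\tau_s\le\sum_k\mathbb P(S_k\le s)A_k$. Write $A_k=A_k^\perp+(a_k/n)\mathbf 1\mathbf 1^\top$, where $a_k\le2b^k$ is the common row sum. By (13), inequality (2) holds with

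$$U_k=p^kA_k^\perp,\qquad c_{jk}=p^{-k}\,\mathbb P(S_k\le t-s_j),\qquad Z_j=\frac{Ce^{\alpha(t-s_j)}}n\mathbf 1\mathbf 1^\top.$$

Condition (A) follows from (12) and $p\theta<1$. Each row of $Z_j$ has norm $Ce^{-\alpha s_j}\le CJ/(j+1)$, which gives (B). The resulting $\Lambda$ does not depend on $n$.

By Theorem 4, for large constant $\mu$ the total variation distance up to time $t$ is at most $2\epsilon/3$. A quiet monitor therefore raises an alarm by time $t$ with probability at most $2\epsilon/3+o(1)$.

Choose $c$ with $\mathbb P(M>2c)\ge\zeta-\epsilon/3$. By (14) and Lemma 13, $N(t)\ge c\sqrt n$ with probability at least $\zeta-\epsilon/3-o(1)$. Subtracting the alarm probability proves (ii).

(iii) At each integer time, count all flags in the preceding unit interval. Raise an alarm if the count exceeds $\mu n+C\sqrt{n\log n}$. This monitor is quiet for large $C$.

Choose $t$ with $e^{\alpha t}=\sqrt n(\log n)^{3/4}$. Consider the first full counting interval after the epidemic reaches age $t$. By (14) and Lemma 13, it contains at least $(cM-o(1))e^{\alpha t}$ infections, where the error term tends to zero in probability.

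If the tree epidemic survives, then with high probability the alarm sounds by age $t+2$, and $N\le\widetilde N(t+2)\le\sqrt n\log n$. If it dies out, $N$ is bounded by its finite total size, whose law does not depend on $n$. □

## 8 Conclusion

With recovery, the threshold for spreading and the threshold for being detected at high noise can differ. On every bounded-degree network, $\ell^2$ boundedness of the infection probabilities limits the total evidence available over all time. On transitive networks with a constant infectious period, a hidden supercritical phase exists exactly in the nonamenable case. On random regular networks in this phase, at high noise, knowing the graph and the source saves at most a logarithmic factor over counting all flags.

The interval $p_{2\to2}\le p\le p_u$ remains open on general transitive graphs. Trees and their products with grids suggest that $p_{2\to2}$ is always the detection threshold. The smallest noise rate that hides an epidemic, and the effect of hubs of unbounded degree, also remain to be determined.
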